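# Wide ReLU Networks Learn Signs Last: A Final Plateau and a Sharp Rate for Orthogonal Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer networks with an even activation learn a rank-$r$ orthogonal multi-index target in Hermite order, and greater width shortens the last transition. We show that this picture fails for ReLU, although ReLU differs from an even function only by a linear term. We study unmodified population gradient flow from standard initialization. At every width above $e^{C\sqrt r}$, the network finds the target directions in time $O(\sqrt r)$ but puts half of its mass on their negatives. The loss then stays of constant order for time $\Omega(r)$. At infinite width, and for finite symmetrized networks, we determine the rest of the loss curve up to absolute constants: it is $(1+t/r)^{-2}$. Error $\varepsilon$ therefore takes time $\Theta(r/\sqrt\varepsilon)$, compared with $O(\sqrt{r/\varepsilon})$ for the absolute value.

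## 1 Introduction

Orthogonal multi-index models are among the few settings where feature learning can be followed from initialization to convergence. The target is
$$f_*(x)=\sum_{i=1}^r\sigma(x_i),\qquad x\sim N(0,I_d).$$
Zhou, Xu, Du and Fazel [1] analyze a modified gradient flow on a 2-homogeneous network of width $m$ with standard initialization. The network fits the mean, then the target subspace, and then the individual directions, in total time $O(r/\log m)$. For $\sigma(s)=|s|$ they reach any error $\varepsilon$ in time $O(r/\varepsilon)$, and they expect the true rate to be $1/t^3$.

Their theorem requires an even activation, so ReLU enters only through its even part. The restriction looks harmless, since the odd part of ReLU is linear. We show that this linear part, although fitted almost immediately, creates the slowest stage of training.

**Theorem 1.1 (Informal version of Theorem 3.1).** *A sufficiently wide ReLU network trained by gradient flow learns each target direction together with its negative, with asymptotically equal mass. Removing the wrong signs takes time $\Omega(r)$, however large the width. At infinite width the loss is of order $(1+t/r)^{-2}$ for all $t\ge C\sqrt r$.*

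### 1.1 Related works, key challenges and our contributions

**A plateau beyond Hermite order.** The analyses in [1, 2, 3] concern even targets, for which signs are immaterial. The sign ambiguity of activations that are even plus linear is well known [4]. Narrow ReLU networks have spurious minima for orthogonal teachers [5, 6, 7]; see also [8] for planar teachers. The closest of these to our plateau are the type A minima of Arjevani and Field [6], whose loss tends to a constant as $r\to\infty$. Those are landscape results, and [6] reports that SGD rarely finds type A minima. We prove that wide networks typically reach a half-reversed configuration, and we determine how slowly they leave it.

**Convergence rates.** Zhou, Ge and Jin [9] prove a local $O(1/t)$ rate for the absolute value. With fixed output weights, Xu and Du [10] obtain $\Theta(t^{-3})$ for one ReLU teacher. Zhu, Liu and Cevher [11] obtain $O(t^{-3})$ for several orthogonal teachers, assuming weak recovery. Li et al. [12] treat two teachers and two students from small initialization. To our knowledge, ours are the first bounds matching in both time and rank for a many-neuron ReLU teacher from standard initialization.

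**Techniques.** The first difficulty is that the flow amplifies rare neurons by a factor $e^{\Theta(\sqrt r)}$, so a slight preference for the correct sign could be decisive. We compare each neuron with the one initialized at its negative and show that their masses agree up to $1+o(1)$. Measuring their separation relative to their speed is related to the self-concordance argument of [13]. The division into dense and potential neurons follows [1, 2].

The second difficulty is to obtain a gradient inequality with the correct dependence on $r$, valid up to loss of order $r$. We use test functions and a descent direction in the style of [9], together with a one-sided curvature bound that exploits symmetry.

## 2 Preliminaries and problem setup

**Notation.** Constants $c,C$ and those in $\lesssim,\asymp,O$ are absolute. We write $\ell=\log r$, and $\tilde O$ hides powers of $\ell$. Limits are as $r\to\infty$, uniformly in $d$. Function norms are in Gaussian $L^2$. The projector onto a subspace $E$ is $P_E$, the projector onto the first $r$ coordinates is $P$, and $P_u^\perp=I-uu^\top$.

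**Setup.** Let $\sigma(s)=|s|+\eta s$ with $\eta\in\{0,1\}$. The case $\eta=1$ is twice ReLU, and the factor two only rescales time and loss. As in [1],
$$f(x)=\int\sigma(u\cdot x)\,d\nu(u),\qquad \nu=\frac1m\sum_{k=1}^m|w_k|^2\delta_{w_k/|w_k|},\qquad L=\tfrac12\|f-f_*\|^2 .$$
The target corresponds to $\nu^*=\sum_{i\le r}\delta_{e_i}$. Training follows $\dot w_k=-m\nabla_{w_k}L$. With $u=w/|w|$ and $\Phi(u)=\langle f_*-f,\sigma(u\cdot x)\rangle$, this reads
$$\dot u=\nabla_S\Phi(u),\qquad \tfrac{d}{dt}\log|w|^2=4\Phi(u),$$
where $\nabla_S$ is the spherical gradient. Consequently
$$\frac d{dt}\int\varphi\,d\nu=\int(4\varphi\Phi+\nabla_S\varphi\cdot\nabla_S\Phi)\,d\nu,\qquad D:=-\dot L=\int(4\Phi^2+|\nabla_S\Phi|^2)\,d\nu. \tag{1}$$

Let $\Gamma$ be generated by permutations of the first $r$ coordinates and signed permutations of the others. For $\eta=0$, also include sign changes of the first $r$. A $\Gamma$-invariant measure is called *symmetric*, and the flow preserves symmetry. We allow three initializations based on $N(0,I_d/d)$:

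- *Independent:* $m$ independent draws.
- *Paired:* $m/2$ independent draws and their negatives.
- *Symmetrized:* the $\Gamma$-orbits of $m$ independent draws, giving $m|\Gamma|$ neurons. This is the construction of [1] applied to our group.

At infinite width, averages over neurons become expectations over the initialization. By homogeneity we may then take $w(0)$ uniform on the unit sphere.

**Hermite and tensor decomposition.** Put $\gamma=2/\pi$. For unit vectors with $s=u\cdot v$,
$$\mathbb E[\sigma(u\cdot x)\sigma(v\cdot x)]=\eta s+\gamma\big(\sqrt{1-s^2}+s\arcsin s\big)=\gamma+\eta s+\tfrac\gamma2s^2+H(s).$$
The series of $H$ has positive coefficients in the even degrees $k\ge4$. We have $H'(s)=\gamma(\arcsin s-s)=\kappa s^3+O(s^5)$, where $\kappa=\gamma/6$. Set $h=H(1)=1-3\gamma/2$. Expanding the kernel, as in [14], gives
$$\Big\|\int u^{\otimes k}\,d(\nu-\nu^*)\Big\|_F\lesssim\sqrt L\qquad(k=0,2,4,\text{ and also }k=1\text{ if }\eta=1). \tag{2}$$
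The derivative of $H'$ with respect to $\arcsin s$ is at most $s^2$. Hence, for unit vectors,
$$|H'(u\cdot v)-H'(u'\cdot v)|\lesssim|u-u'|\big((u\cdot v)^2+(u'\cdot v)^2\big). \tag{3}$$
The velocity is thus Lipschitz when the total mass is bounded. Monotonicity of $L$ bounds the mass, so all these flows exist uniquely for all time.

We measure wrong signs by
$$\chi(u)=\tfrac12\Big(1-\sum_{i\le r}u_i^3\Big),\qquad M=\int d\nu,\qquad B=\int\chi\,d\nu,\qquad b=B/M .$$
If $\nu$ is supported on $\{\pm e_i\}_{i\le r}$, then $b$ is the fraction of mass with the wrong sign.

## 3 Main Results

**Theorem 3.1 (Main result).** *There are absolute constants $c_0,c,C>0$ such that the following holds for $r\ge C$ and $r^2\le d\le e^{c_0\sqrt r}$.*

*(a) For ReLU at infinite width and all $t\ge C\sqrt r$,*
$$L_t\asymp(1+t/r)^{-2},\qquad b_t\asymp(1+t/r)^{-1}.$$
*Moreover, $b_t=\frac12+o(1)$ if $C\sqrt r\le t=o(r)$.*

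*(b) For ReLU and any $m\ge e^{C\sqrt r}$, with probability at least $1-e^{-\sqrt r}$, the conclusions of (a) hold for $C\sqrt r\le t\le cr$ under independent or paired initialization. Under symmetrized initialization they hold for all $t\ge C\sqrt r$. In each case, $L_t\ge c$ for every $t\le cr$.*

*(c) For $\sigma(s)=|s|$ at infinite width, $L_t\le Cr/t^2$ for $t\ge C\sqrt r$, and $\int_0^\infty\sqrt{L_t}\,dt=\infty$. For $\varepsilon\in(0,1)$ and $m\ge e^{C\sqrt{r/\varepsilon}}$, each of the three initializations gives loss at most $\varepsilon$ at time $C\sqrt{r/\varepsilon}$, with probability at least $1-e^{-\sqrt r}$.*

For ReLU at infinite width, the proof identifies four transitions.

| Learned component | Transition time | Loss after transition |
|---|---|---|
| Mean and linear part | $\tilde O(1/r)$ | $\Theta(r)$ |
| Target subspace | $O(\log d)$ | $\Theta(r)$ |
| Directions up to sign | $\Theta(\sqrt r)$ | $\Theta(1)$ |
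| Signs | $\Theta(r)$ | $\Theta(r^2/t^2)$ |

The range of $(r,d)$ contains that of [1]. The required width is quasi-polynomial in their range, and polynomial in $d$ when $r\asymp\log^2d$. At $\log m\asymp\sqrt r$, the absolute value reaches any fixed accuracy in time $O(r/\log m)$. ReLU needs time $\Omega(r)$ at that width and at every larger one.

The theorem also settles the accuracy exponent at infinite width. For both activations, the dependence $1/\varepsilon$ improves to $\varepsilon^{-1/2}$ and to no smaller power.

## 4 Symmetry in Dynamics

Let $\bar e=r^{-1/2}\sum_{i\le r}e_i$ and $y=\bar e\cdot u$. Let $U$ be the orthogonal complement of $\bar e$ in the target subspace, and let $N$ be the orthogonal complement of the target subspace. Define
$$\Sigma=\int uu^\top d\nu,\quad m_1=\int y\,d\nu,\quad \alpha=\int y^2d\nu,$$
$$z=\gamma(r-M),\quad g=\sqrt r-m_1,\quad A=\gamma(P-\Sigma).$$
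For symmetric $\nu$, the matrix $A$ acts by scalars $A_U,A_y,A_N$ on $U,\mathbb R\bar e,N$. Also
$$\Phi(u)=z+gy+\tfrac12u^\top Au+F(u)-G(u), \tag{4}$$
where $F(u)=\sum_{i\le r}H(u_i)$ and $G(u)=\int H(u\cdot v)\,d\nu(v)$. We write $\nabla F=\sum_{i\le r}H'(u_i)e_i$ and $\nabla G=\int H'(u\cdot v)v\,d\nu(v)$. Only the term $gy$ distinguishes $u$ from $-u$.

For $\eta=0$, the whole target subspace is irreducible. In that case we take $U$ to be that subspace and delete $\bar e,y,m_1,\alpha,g,A_y$ from every formula. The proofs cover both activations under this convention.

The next lemma needs no symmetry.

**Lemma 4.1.** *Let $\eta=1$ and $s(u)=\sum_{i\le r}u_i$. Then*
$$B+\int(s-1)^2d\nu\lesssim r\sqrt L,\qquad \Big|\frac d{dt}\sqrt B\Big|\lesssim\sqrt D .$$

*Proof.* The polynomials $(s-1)^2$ and $2s\chi$ vanish at each $e_i$ with $i\le r$. Their homogeneous parts have degrees $0,1,2,4$ and coefficient tensors of norm $O(r)$. By (2), both integrals are $O(r\sqrt L)$. The first claim follows from
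$$2s\chi+(s-1)^2\ge2\chi-\chi^2\ge\chi .$$
Since $\chi\in[0,1]$ has bounded spherical Hessian, $|\nabla_S\chi|^2\lesssim\chi$. Then (1) gives $|\dot B|\lesssim\sqrt{BD}$. ∎

## 5 Training dynamics of symmetric networks under population loss

### 5.1 A slow competition between opposite signs

The following heuristic explains the time scale. Move mass $b$ from each $e_i$ to $-e_i$. The even part of the network is unchanged, while its linear part changes by a vector of length $2b\sqrt r$. Tilting every neuron toward $\bar e$ by an angle of order $b/\sqrt r$ repairs this at a loss of order $b^2$.

Correcting the signs requires a path of length $\sqrt{rb}$ in parameter space. With only $b^2$ of loss to dissipate, this takes time $r/b$. One therefore expects $L\asymp b^2$ and $-\dot b\asymp b^2/r$.

### 5.2 Training dynamics in stages

**Stage 1: learning the mean and the linear part.** Let $t_0=\ell^2/r$.

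**Lemma 5.1.** *At infinite width, on $[0,t_0]$ we have $\frac12\le M\le2r$, $\|\Sigma\|_{\rm op}=\tilde O(1)$ and $g=\tilde O(\sqrt r)$. For all $t\ge t_0$,*
$$|z|+\|\Sigma\|_{\rm op}+\sqrt r|g|\lesssim1,\qquad A_y\le C/r,\qquad A_U=\frac\gamma r\int|P_Nu|^2d\nu+O(1/r).$$
*At all times, $A_N=O(1/r)$.*

In particular, the linear part contributes only $O(1/r)$ to the loss on the final plateau.

**Stage 2: learning the subspace and the unsigned directions.**

**Proposition 5.2.** *At infinite width, $L_t\asymp r$ for $t_0\le t\le c\sqrt r$. There is a time $t_3\asymp\sqrt r$ at which $L=O(r/\ell)$ and $b=\frac12+o(1)$.*

**Stage 3: learning the signs.**

**Proposition 5.3.** *There are absolute $\varepsilon_1,C_1,C_2,c>0$ such that every symmetric flow with $L\le\varepsilon_1r$ satisfies the following.*

*(i) If $L\ge C_1\eta b^2$, then $D\ge cL^{3/2}/\sqrt r$.*

*(ii) If $\eta=1$ and $b\le\frac34$, then $\frac d{dt}\big(b+C_2\sqrt{L/r}\big)\le-cL/r$.*

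Part (i) makes the loss fall to order $b^2$ before $b$ can change appreciably. Part (ii) gives the eventual decay of $b$.

## 6 Coupling the infinite-width and finite-width networks

We need a coupling only until the final plateau begins. The argument is of the type used in [1, 15].

**Lemma 6.1.** *Let $T\ge\sqrt r$ and $m\ge e^{CT}$. Under each initialization, with probability at least $1-e^{-T}$, the values of $f$, $M$ and $B$ at time $T$ are within $e^{-T}$ of their infinite-width values.*

## 7 Conclusion

For wide networks trained by unmodified gradient flow, evenness cannot be dropped from the fast-learning picture of [1]. ReLU adds a plateau of length $\Omega(r)$ that further width does not shorten.

Our proof does not cover the weight decay of [1], finite samples, or widths below $e^{C\sqrt r}$. For independent or paired initialization, it establishes the plateau but not the subsequent rate. It also leaves open whether a fixed finite absolute-value network eventually attains the rate $t^{-3}$.

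## A Proof of Theorem 3.1

**Part (a).** Consider any symmetric ReLU flow with $L=o(r)$ and $b=\frac12+o(1)$ at a time $t_3=O(\sqrt r)$. Proposition 5.2 supplies this at infinite width. From then on, (2) gives $M=(1+o(1))r$.

On an interval $[t,t']$ where $L\ge C_1b^2$, Proposition 5.3(i) and Lemma 4.1 give
$$\frac d{dt}L^{-1/2}\gtrsim r^{-1/2},\qquad |\sqrt{B_{t'}}-\sqrt{B_t}|\lesssim r^{1/4}\int_t^{t'}DL^{-3/4}\lesssim(rL_t)^{1/4}. \tag{5}$$
So the first time $t_4\ge t_3$ with $L\le C_1b^2$ is $O(\sqrt r)$, and $b_{t_4}=\frac12+o(1)$.

Any later excursion into $\{L>C_1b^2\}$ starts from equality. During it, $L$ decreases, and (5) shows that $\sqrt B$ changes by a factor $1+O(r^{-1/4})$. Hence $L\le2C_1b^2$ for all $t\ge t_4$. With Lemma 4.1, this gives $L\asymp b^2$.

By Proposition 5.3(ii), $\mathcal E=b+C_2\sqrt{L/r}$ decreases, so $b$ stays below $\frac34$. Since $\mathcal E\lesssim\sqrt L$, we have $\dot{\mathcal E}\le-c\mathcal E^2/r$. Thus $b_t\lesssim(1+t/r)^{-1}$.

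For the lower bound, Lemma 4.1 and Cauchy–Schwarz give, for any ReLU flow,
$$|\sqrt{B_{t'}}-\sqrt{B_t}|\lesssim\sqrt{(t'-t)L_t}. \tag{6}$$
After $t_4$ we have $L_t\lesssim B_t^2/r^2$, so halving $B_t$ takes time at least $cr^2/B_t$. The $k$-th successive halving therefore takes time at least $c2^kr$. This proves $b_t\gtrsim(1+t/r)^{-1}$. Inequality (6) also gives $b_t=\frac12+o(1)$ for $t_4\le t=o(r)$.

**Part (b).** Apply Lemma 6.1 at a time $T=O(\sqrt r)$ after $t_4$. The finite network then has $L_T=O(1)$ and $b_T=\frac12+o(1)$. If it is symmetrized, the preceding proof applies. Otherwise, (6) gives $\sqrt{B_t}=\sqrt{B_T}+O(\sqrt t)$. For $T\le t\le cr$ we obtain $B_t\ge r/3$, and Lemma 4.1 gives $L_t\gtrsim1$. Monotonicity of $L$ gives the remaining bounds.

**Part (c).** Propositions 5.2 and 5.3(i) give $L_t\lesssim r/(t-t_3)^2$. Lemma 6.1 gives the finite-width claim.

Suppose that $\int\sqrt L<\infty$. Since $|\Phi|+|\nabla_S\Phi|\lesssim\sqrt L$, directions and logarithmic masses converge uniformly. The maps $u(0)\mapsto u(t)$ are homeomorphisms of the sphere, so their uniform limit is continuous and onto (compare [16]). The limiting measure thus has full support. But (2) gives $\int(1-\sum_{i\le r}u_i^4)\,d\nu_t\to0$, a contradiction. ∎

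## B Stage 1: proof of Lemma 5.1

If $M\le2r$, the eigenvalues of $\Sigma$ on $U$ and $N$ are at most $3$ and $3/r$. The function $\Phi-z-gy$ and its spherical gradient are then $O(1+\alpha)$. Taking $\varphi=1,y,y^2$ in (1) gives
$$\dot M=4Mz+4gm_1+O(M+\alpha^2), \tag{7}$$
$$\dot g=-(M+3\alpha)g-4zm_1+O\big((1+\alpha)\sqrt{r\alpha}+\sqrt r\big), \tag{8}$$
$$\dot\alpha\le-(2-2\gamma)\alpha^2+(4z+2|g|+C)\alpha+2gm_1+C. \tag{9}$$
For (7), we used $\|\Sigma\|_F^2\lesssim M+\alpha^2$. For (8), we used $|\bar e\cdot\nabla F|\lesssim r^{-1/2}$ and $\int|\bar e\cdot\nabla G|\,d\nu\lesssim\|\Sigma\|_{\rm op}\int|y|\,d\nu$.

In (9), the matrix $A$ contributes $2\gamma\alpha(1-\alpha)$. With $s=u\cdot v$, the function $G$ contributes
$$-2\iint y_uy_vH'(s)\,d\nu\,d\nu+\iint y_u^2\big(2sH'(s)-4H(s)\big)\,d\nu\,d\nu .$$
The first term is nonpositive, because $H'$ is a positive semidefinite kernel. The second is at most $(4\gamma-2)\alpha(\alpha+3)$, because $2sH'-4H\le(4\gamma-2)s^2$.

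**The interval $[0,t_0]$.** Stop if $M$ leaves $[\frac12,2r]$ or $\alpha$ reaches $\sqrt r$. Let $\bar y=m_1/M$, and take variances under $\nu/M$. By (1),
$$\dot{\bar y}=(\sqrt r-M\bar y)\big(1-\alpha/M+4\operatorname{Var}y\big)+O(1+\alpha).$$
The second factor lies in $[0,5]$. Hence $\bar y=\tilde O(r^{-1/2})$ and $g=\tilde O(\sqrt r)$.

Every direction therefore moves by $\tilde O(r^{-1/2})$, and ratios of neuron masses stay $1+o(1)$. This gives $\alpha=\tilde O(1)$ and $\dot M=4M(z+\tilde O(1))$, so the stop never occurs. Moreover, $\dot y=g(1-y^2)+\tilde O(1)$ gives $|y_t-\int_0^tg|\le2|y_0|+\tilde O(1/r)$. Since $\mathbb Ey_0^2=1/d\le r^{-2}$, we obtain $\alpha=m_1^2/M+o(1)$.

Use (7) and (8) alternately on the four quarters of $[0,t_0]$. Both relax at a rate of order $r$, and they give in turn:

1. $z=\tilde O(1)$;
2. $g=\tilde O(r^{-1/2})$, and hence $\alpha\le2$;
3. $z=O(1)$;
4. $g=O(r^{-1/2})$.

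**Later times.** For a large constant $k$, consider the box $|z|\le k$, $\alpha\le k^2$, $|g|\le k^{7/2}r^{-1/2}$. It contains the state at $t_0$, and (7)–(9) point inward on its boundary. Finally, $\alpha\ge m_1^2/M\ge1-C/r$ bounds $A_y$, and $\operatorname{tr}\Sigma=M$ gives the formula for $A_U$. ∎

## C Stage 2: proof of Proposition 5.2

### C.1 Classes of neurons

Write $u=\rho q+y\bar e+n$, where $\rho\ge0$, $q\in U$ is a unit vector, and $n\in N$. Set $\xi=\|q\|_\infty$ and $X=\|q\|_4\ge r^{-1/4}$. The infinite-width flow is invariant under all orthogonal maps of $N$, so $n$ keeps its direction. Define
$$\dot p=2A_Up(1-p),\quad p_0=\frac rd,\qquad Z_t=\exp\int_0^t(4z+2A_Up),\qquad \frac{\rho^2}{|n|^2}=\frac p{1-p}e^\psi .$$
Thus $p$ and $Z$ are common to all neurons, while $\psi$ depends on the neuron.

Let $\tau_*=1/(2\sqrt{h\kappa})$ and $T_{\max}=1.2\tau_*\sqrt r$. By Lemma 5.1, $\int_0^{T_{\max}}|g|\lesssim1$. By (4), every neuron satisfies $|w_t|^2\lesssim Z_te^{Ct}$ up to $T_{\max}$.

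Call a neuron *regular* if $|\psi_0|\le\ell r^{-1/4}$, $|y_0|\le r^{-1/2}$ and $X_0\le Kr^{-1/4}$. By concentration on the sphere, this fails with probability at most $e^{-cK^2\sqrt r}$. Fix $K$ so large that irregular neurons have total mass at most $Z_te^{-\sqrt r}$ up to $T_{\max}$. The constant $c_0$ is chosen after $K$.

Define $\varepsilon_0$ by $2\kappa\varepsilon_0^2T_{\max}=\sqrt r/2$. A regular neuron is *dense* if $\xi_0\le\varepsilon_0r^{-1/4}$, and *potential* otherwise. Potential neurons have probability at most $e^{-c\sqrt r}$. A regular neuron *exits* when $\xi$ first reaches $r^{-0.02}$.

Set $t_1=\sqrt r/(4\kappa K^2)$. Let $t_2$ be the first time at which the non-dense mass reaches $p_t^3/r^2$, or $T_{\max}$ if that comes first.

### C.2 Induction hypothesis and dynamics

**Lemma C.1.** *The following hold for $t\le t_2$.*

*(i) We have $\int_0^t(1-p)\lesssim\log d$ and $\int_0^tp(1-p)\lesssim\ell$. After $t_1$, both $1-p$ and $A_U$ are $O(r^{-1/2})$.*

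*(ii) On unit vectors with $|y|\le2r^{-1/3}$, we have $\int(u\cdot v)^6d\nu(v)=\tilde O(r^{-2})$ and $G+|\nabla G|=\tilde O(1/r)$. On this set, $P_U\nabla G$ has size and Lipschitz constant $\tilde O(\sqrt p/r)$.*

*(iii) Until it exits, a regular neuron satisfies $y=\tilde O(r^{-1/2})$, $\psi-\psi_0=\tilde O(X^2)$ and $|w|^2=(1+o(1))Z$.*

*(iv) Dense neurons keep $X\lesssim r^{-1/4}$. Until exit, potential neurons have $X\asymp\xi$ and $\xi_t^{-2}=\xi_0^{-2}-2\kappa\int_0^tp+o(\sqrt r)$. None exits before $t_1$.*

*Proof.* We use a continuity argument with three hypotheses:

- No dense neuron has exited.
- Every regular neuron that has not exited has $|y|\le r^{-0.49}$ and $|\psi|\le r^{-0.03}$.
- Every unit $\zeta\in U$ has $\int(\zeta\cdot v)^6d\nu\le\ell p^3r^{-2}$.

They hold initially, and we strictly improve each of them.

**The subspace.** The hypotheses give $\rho^2=p+O(p(1-p)|\psi|+py^2)$ and $|n|^2=(1+o(1))(1-p)$. After $t_0$, Lemma 5.1 yields $A_U=(\gamma+o(1))(1-p)+O(1/r)$. Integrating the equation for $1/(1-p)$ shows that $1-p\gtrsim r^{-1/2}$. Hence $\dot p\asymp p(1-p)^2$. Before $t_0$, $p$ changes by a factor $1+o(1)$. This proves (i), for small $c_0$.

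**The interaction.** Write $\|\cdot\|_{k,\nu}$ for the $L^k(\nu)$ norm in $v$. For unit $\zeta\in N$, rotation invariance gives $\|\zeta\cdot v\|_{6,\nu}\lesssim(r/d^3)^{1/6}\le r^{-5/6}$. Also $\|\bar e\cdot v\|_{6,\nu}\le\alpha^{1/6}$. So for $u$ as in (ii), $s=u\cdot v$ has $\|s\|_{6,\nu}=\tilde O(r^{-1/3})$. Cauchy–Schwarz gives
$$G+|\nabla G|\lesssim\|s\|_{6,\nu}^3\|\Sigma\|_{\rm op}^{1/2}=\tilde O(1/r).$$
Let $s'=u'\cdot v$. Use $H''(s)\lesssim s^2$ on $[-\frac12,\frac12]$, and (3) elsewhere, to get
$$|H'(s)-H'(s')|\lesssim(s^2+s'^2)\big(|s-s'|+|u-u'|(|s|+|s'|)\big).$$
Hölder's inequality with exponents $3,2,6$ now bounds the size and Lipschitz constant of $\zeta\cdot\nabla G$ by $\tilde O(r^{-2/3})\|\zeta\cdot v\|_{6,\nu}$. This proves (ii), and also $|P_N\nabla G|=\tilde O(r^{-3/2})$.

**Directions in $U$.** The first three terms of (4) do not move $q$. The projector $P_U$ kills the constant vector with entries $H'(y/\sqrt r)$. For small arguments, $|H'(a+a')-H'(a)-H'(a')|\lesssim|aa'|(|a|+|a'|)$. Applying $H'$ and powers coordinatewise, we obtain
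$$\dot q=\rho^{-1}P_q^\perp P_UH'(\rho q)-\rho^{-1}P_q^\perp P_U\nabla G(u)+O(|y|X^2/\sqrt r). \tag{10}$$
Since $\|q\|_3^3\le X^2$ and $r^{-1/2}\le X^2$, this gives $\dot q=\kappa\rho^2q^3+\tilde O(X^4)$, with the error in Euclidean norm. Thus, almost everywhere,
$$\dot\xi=\kappa\rho^2\xi^3+\tilde O(X^4),\qquad \dot X\le\kappa\rho^2\xi^2X+\tilde O(X^4). \tag{11}$$

For a dense neuron, the errors integrate to $\tilde O(r^{-1/2})$ as long as $X\le\ell r^{-1/4}$. The choice of $\varepsilon_0$ then gives $\xi^2\le3\varepsilon_0^2r^{-1/2}$ and $X\lesssim r^{-1/4}$.

For a potential neuron, as long as $X\le\ell\xi$, we have $\frac d{dt}\xi^{-2}=-2\kappa p+o(1)$. So $\xi\asymp r^{-1/4}$ before $t_1$, and $\dot\xi\asymp\xi^3$ afterwards. Since $\frac d{dt}\log(X/\xi)\le\tilde O(\xi^3)$ integrates to $o(1)$, we keep $X\asymp\xi$. This proves (iv). For both classes,
$$\int_0^tX^2\lesssim\ell,\qquad\int_0^tX^3\lesssim X_t,\qquad\int_0^tX^4\lesssim X_t^2. \tag{12}$$

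**The remaining coordinates.** We have
$$\dot\psi=-2A_N+2\rho^{-1}q\cdot(\nabla F-\nabla G)+2|n|^{-2}n\cdot\nabla G=\tilde O(X^4).$$
Hence $\psi-\psi_0=\tilde O(X^2)$, which improves the hypothesis on $\psi$. Next,
$$\tfrac d{dt}\log(|w|^2/Z)=4gy+2A_U(\rho^2-p)+2A_yy^2+2A_N|n|^2+4(F-G). \tag{13}$$
By (i), $\int|\rho^2-p|=\tilde O(r^{-0.03})$. With (12), this shows that every term of (13) integrates to $o(1)$.

Finally, write $\dot y=g+(A_y-A_Up)y+\mathrm{err}$. Here
$$|\mathrm{err}|\le|g|y^2+|y|\,\tilde O\big(|\rho^2-p|+y^2+X^4\big)+O(X^2/\sqrt r)+\tilde O(1/r),$$
so $\int|\mathrm{err}|=\tilde O(r^{-1/2})$. By Lemma 5.1, $\int(A_y-A_Up)_+\lesssim1$. Therefore $y=\mu_t+\tilde O(r^{-1/2})$, where $\mu$ solves the equation without the error, starting from zero. Before $t_0$, $|\mu|\lesssim\int|g|=\tilde O(r^{-1/2})$. After $t_0$ the same bound follows from $\alpha\lesssim1$, because the dense mass is at least $r/2$. This proves (iii).

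**The sixth moment.** For a dense neuron, $\frac d{dt}\|q\|_6\le\kappa\xi^2\|q\|_6+\tilde O(1/r)$ and $\|q_0\|_6\ge r^{-1/3}$. So $\|q_t\|_6\lesssim\|q_0\|_6$ and $|q_t-q_0|\le\tilde O(\sqrt r)\|q_0\|_6^3$.

Now $\mathbb E\|q_0\|_6^{18}\lesssim r^{-6}$, the dense class is $\Gamma$-invariant, and $U$ is irreducible. With expectations restricted to that class,
$$\mathbb E\big(\zeta\cdot(q_t-q_0)\big)^6\le\mathbb E|q_t-q_0|^4\big(\zeta\cdot(q_t-q_0)\big)^2=\frac{\mathbb E|q_t-q_0|^6}{\dim U}=\tilde O(r^{-4}).$$
Also $\mathbb E(\zeta\cdot q_0)^6\lesssim r^{-3}$ and $Z\lesssim r$. Dense neurons thus contribute $O(p^3r^{-2})$ to the sixth moment. The others contribute at most $p^3r^{-2}$, by the definition of $t_2$. This improves the last hypothesis. ∎

### C.3 A neuron and its negative acquire equal mass

Call a potential neuron *good* if every coordinate of $q_0$ except the largest, say the $i$-th, has square at most $0.9\xi_0^2$. The neuron initialized at its negative is also good. Let $t_e$ be the earlier of their exit times.

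**Lemma C.2.** *For $t_e+r^{0.05}\le t\le t_2$, one neuron of a good pair is within $r^{-0.4}$ of $e_i$ and the other is within $r^{-0.4}$ of $-e_i$. Their masses have ratio $1+o(1)$, and each equals $Z_t\exp(4h(t-t_e)+O(r^{0.04}))$.*

*Proof.* **Before exit.** Let $u'$ be minus the direction of the second neuron, and prime its coordinates. Then $u'_0=u_0$. Since $F$ and $G$ are even, $q'$ also satisfies (10).

Put $R=|q-q'|/\xi^3$. While $R\le1$, Lemma C.1 gives
$$|\rho'/\rho-1|=\tilde O\big((1-p)\xi^2+1/r\big),\qquad|u-u'|=\tilde O(\xi^2).$$
The first term of (10) has Lipschitz constant $3\kappa\rho^2\xi^2+O(\xi^3)$ in $q$, and derivative $O(p\xi^3)$ in $\log\rho$. By Lemma C.1(ii)–(iii), the other terms differ by $\tilde O(\xi^2/r)$. Meanwhile (11) gives $\frac d{dt}\log\xi^3=3\kappa\rho^2\xi^2+\tilde O(\xi^3)$. The leading growth rates cancel, leaving
$$\dot R\le\tilde O(\xi^3)R+\tilde O\big(p(1-p)\xi^2+r^{-3/4}\big).$$
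Splitting at $t_1$ gives $\int p(1-p)\xi^2=\tilde O(r^{-1/2})$. Hence $R=\tilde O(r^{-1/4})$ up to $t_e$. At that time, $s=|u_i|$ and $s'=|u'_i|$ satisfy
$$s=(1+o(1))r^{-0.02},\qquad |s-s'|=o(s^3). \tag{14}$$

The ratio $\max_{j\ne i}|q_j|/\xi$ has derivative at most $\tilde O(\xi^3)$, so its square stays below $0.91$. For $Y=(\sum_{j\ne i}q_j^4)^{1/4}$, it follows that
$$\tfrac d{dt}(Y/\xi)\le-0.09\kappa\rho^2\xi^2(Y/\xi)+\tilde O(\xi^3).$$
Integrating against $\log\xi$ after $t_1$ gives $Y/\xi\lesssim r^{-0.018}$ at $t_e$.

**After exit.** Consider either neuron. Now let $Y$ be the $\ell_4$ norm of $(u_j)_{j\le r,\,j\ne i}$. As long as $s\ge r^{-0.02}/2$, $Y/s\le r^{-0.01}$ and $|y|\le r^{-1/3}$, Lemmas 5.1 and C.1 give
$$\dot u=\nabla_SF(u)+O(r^{-1/2}+|y|),\qquad\tfrac d{dt}|y|\le-\kappa s^4|y|+O(r^{-1/2}).$$
Thus $y=O(r^{-0.42})$, and
$$\dot s=(1-s^2)H'(s)+O(sY^4+r^{-0.42}),\qquad \tfrac d{dt}\frac Ys\le-\frac\kappa2s^2\frac Ys+O\Big(\frac{r^{-0.42}}s\Big).$$
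These inequalities preserve all three conditions.

Once $s\ge0.99$, the distance $\theta$ to the nearer of $\pm e_i$ satisfies $\dot\theta\le-c\theta+O(r^{-0.42})$. So $\theta$ reaches $r^{-0.4}$ at a time $t_a=t_e+O(r^{0.04})$ and stays below it. Also $\int_{t_e}^{t_a}s^2\lesssim\ell$. Define
$$\Pi(s)=\int_s^1\frac{h-H(a)}{(1-a^2)H'(a)}\,da,\qquad|\Pi'(s)|\lesssim s^{-3}.$$
Up to $t_a$, we have $\frac d{dt}\Pi(s)=F(u)-h+O(r^{-0.04}s^2+r^{-0.36})$. Afterwards, $F(u)-h=O(r^{-0.8})$ and $\rho^2-p=O(r^{-1/2})$. The terms of (13) other than $F$ again integrate to $o(1)$. Therefore
$$\log(|w_t|^2/Z_t)=4h(t-t_e)-4\Pi(s_{t_e})+o(1)\qquad(t_a\le t\le t_2).$$
By (14), the two values of $\Pi$ are $O(r^{0.04})$ and differ by $o(1)$. ∎

### C.4 Good neurons grow first

Write $\xi_0^2=2\vartheta/\sqrt r$. Potential neurons have $\varepsilon_0^2/2\le\vartheta\le K^2/2$. By Lemma C.1, unless $t_2$ comes first, the exit time exceeds $\sqrt r/(4\kappa\vartheta)$ by an amount between $-o(\sqrt r)$ and $C\log d+o(\sqrt r)$. After exit, (13) is at most $4h+o(1)$.

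Before $t_1$, the non-dense mass is at most $Ze^{-c\sqrt r}$, while $p\ge r/(2d)$. So $t_2>t_1$ for small $c_0$.

Let $\vartheta_*=\sqrt{h/\kappa}$, so that $4h\tau_*=2\vartheta_*$. A potential neuron that is not good has two coordinates with $q_i^2+q_j^2\ge1.9\xi_0^2$. By spherical tail bounds, those with parameter at least $\vartheta$ have probability at most $e^{-(1.9\vartheta-o(1))\sqrt r}$. Split the range of $\vartheta$ into $\lceil\ell\rceil$ intervals. The total mass of these neurons is then at most $Z\exp((I+o(1))\sqrt r)$, where
$$I=\max_\vartheta\Big[-1.9\vartheta+\big(2.4\vartheta_*-\vartheta_*^2/\vartheta\big)_+\Big]<0,$$
because $2\sqrt{1.9}>2.4$.

Good neurons with $\vartheta\ge\vartheta_*$ have probability at least $e^{-(\vartheta_*+o(1))\sqrt r}$, since it suffices that one coordinate is large and the rest are typical. If $t_2=T_{\max}$, Lemma C.2 would give them mass at least
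$$Z\exp\big((0.4\vartheta_*-o(1))\sqrt r-C\log d\big)>1 .$$
This is impossible, so $t_2<T_{\max}$.

Let $\mathcal W$ consist of the good pairs with $t_e\le t_2-r^{0.05}$, and let $\mathcal D$ be the dense class. Both are $\Gamma$-invariant. Other good neurons have $|w|^2\le Ze^{O(r^{0.05})}$. At $t_2$, therefore, $\nu(\mathcal W)=(1+o(1))r^{-2}$, and the mass outside $\mathcal W\cup\mathcal D$ is at most $e^{-c\sqrt r}$.

### C.5 Fitting the norms

Let $a=\nu(\mathcal W)/r$. Let $t_3$ be the first time that $a=1-\ell^{-1/2}$, capped at $t_2+\ell^2$. Since $\Phi\lesssim1$, neurons outside $\mathcal W\cup\mathcal D$ remain exponentially negligible.

Give each neuron an anchor $u^\circ$. For $\mathcal W$ this is its signed target direction, and for $\mathcal D$ it is its direction at $t_2$. Let $\theta=\sup_{\mathcal W}|u-u^\circ|$. Assume inductively that $|u-u^\circ|\le r^{-1/3}$, and that mass ratios within each class have changed by at most a factor two. Then $A_U=O(r^{-1/2})$. Splitting $G$ by class gives three estimates.

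1. For $|y|\le2r^{-1/3}$, Lemma C.1(ii) and the displacement bound give $\int_{\mathcal D}(u\cdot v)^6d\nu\lesssim1/r$. So $G_{\mathcal D}$ and its gradient are $O(r^{-1/2})$.
2. A dense neuron has overlap $O(r^{-1/4})$ with each target direction and each member of $\mathcal W$. So at dense neurons, $F$, $G_{\mathcal W}$ and their gradients are $O(r^{-1/2})$.
3. For $|y|\le2r^{-1/3}$, we have $\int_{\mathcal W}(u\cdot v)^2d\nu\lesssim a$. Indeed, the second moment of $\mathcal W$ is $O(a)$ on $U\oplus N$ and $O(ar^{1/3})$ along $\bar e$. By (3), $G_{\mathcal W}-aF$ and its gradient are $O(a\theta)$.

The low-order force is $A_yy(\bar e-yu)+O(r^{-1/2})$. We have $-C\le A_y\le C/r$ and $\bar e\cdot u^\circ=\tilde O(r^{-1/2})$. So the inner product of this force with $u-u^\circ$ is at most $\tilde O(r^{-1/2})|u-u^\circ|$. It follows that dense neurons move by $\tilde O(r^{-1/2})$, and that
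$$\dot\theta\le\big(Ca-c(1-a)\big)\theta+\tilde O(r^{-1/2}).$$

Up to $O(r^{-1/3})$, the potential $\Phi$ equals $z$ on $\mathcal D$ and $z+h(1-a)$ on $\mathcal W$. Mass ratios within each class thus change by $1+o(1)$, and
$$\frac d{dt}\log\frac{\nu(\mathcal W)}{\nu(\mathcal D)}=4h(1-a)+O(r^{-1/3}).$$
Since $M=r+O(1)$, we get $t_3-t_2=O(\ell)$. The time spent with $a$ above any fixed positive constant is $O(\sqrt\ell)$. Hence $\theta\le r^{-0.4}e^{O(\sqrt\ell)}$, which closes the induction.

Throughout $[t_2,t_3]$, the same estimates give
$$\begin{aligned}2L&=\gamma(r-M)^2+g^2+\tfrac\gamma2\|P-\Sigma\|_F^2+\int(F-G)\,d(\nu^*-\nu)\\&=rh(1-a)^2+O(r^{2/3}).\end{aligned}$$
So $L_{t_2}\asymp r$ and $L_{t_3}=O(r/\ell)$. The first line and Lemma 5.1 also give $L_{t_0}\lesssim r$.

Finally, $\chi=\frac12+o(1)$ on $\mathcal D$. Each pair in $\mathcal W$ lies near opposite poles with mass ratio $1+o(1)$. Thus $b_{t_3}=\frac12+o(1)$. ∎

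## D Stage 3: proof of Proposition 5.3

Put $\omega=\sqrt{L/r}$ and $\mathcal R=\sqrt{Dr\omega}$, so that $\sqrt{DL}\le\mathcal R$. Let $e(v)$ be the point of $\{\pm e_j\}_{j\le r}$ nearest to $v$, with ties split evenly. Set $\delta_v=v-e(v)$ and $\theta_v=|\delta_v|$.

Write $\bar\nabla\Phi=\Phi u+\nabla_S\Phi$ for the gradient of the 1-homogeneous extension of $\Phi$. Then $\int|\bar\nabla\Phi|^2d\nu\le D$.

### D.1 Consequences of small loss

**Distance to the target directions.** For $0<\tau\le\frac1{10}$,
$$\int\theta^2d\nu\lesssim r\omega,\qquad\int_{\theta\le\tau}\theta^2d\nu\lesssim\sqrt\tau\,r\omega. \tag{15}$$
The first bound follows from (2) and $\theta^2\le2(1-\sum_{j\le r}v_j^4)$.

For the second, let $\varrho$ be the density of $N(0,\tau^2)$ relative to $N(0,1)$. The function $1-\tau+\sum_{j\le r}(\varrho(x_j)-1)$ has norm $O(\sqrt{r/\tau})$. Its inner product with $\sigma(v\cdot x)$ is $\sqrt\gamma$ times
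$$(1-\tau)|P_Nv|^2+\sum_{j\le r}\Big(\sqrt{1-(1-\tau^2)v_j^2}-1+(1-\tau)v_j^2\Big).$$
Each summand is nonnegative by concavity. The expression vanishes at the target directions and is at least $c\theta^2/\tau$ when $\theta\le\tau$. Pairing with $f-f_*$ proves the bound.

**Barycenters.** Let $\beta_j=\int_{e(v)=\pm e_j}(\pm v)\,d\nu$. By (2) and symmetry, each vector $\int v_j^3v\,d\nu-e_j$ has norm $O(\omega)$. The integrands $v_j^3v$ and $\pm v\,\mathbf 1_{e(v)=\pm e_j}$ differ by vectors whose norms sum, over $j$, to $O(\theta_v^2)$. By (15) and symmetry,
$$|\beta_j-e_j|\lesssim\omega. \tag{16}$$

**Second moments.** For a unit vector $u$,
$$\Sigma-P\succeq-C\omega I,\qquad u^\top(\Sigma-P)u+\int(u\cdot\delta_v)^2d\nu(v)\lesssim\omega+y_u^2\sqrt L. \tag{17}$$
On $U$ and $N$, these follow from symmetry, (2) and (15). Along $\bar e$, use $1-C\omega\le m_1^2/M\le\alpha\le1+C\sqrt L$. Also $\chi\gtrsim1$ wherever $e(v)$ has negative sign. So $r(\bar e\cdot\delta_v)^2\lesssim(s(v)-1)^2+\chi(v)$, and Lemma 4.1 gives
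$$\int(\bar e\cdot\delta_v)^2d\nu\lesssim\sqrt L. \tag{18}$$

**Mean and linear residuals.** We claim that
$$|z|+|g|\lesssim\omega+\sqrt{D/r}. \tag{19}$$
Since $\|f-\mathbb Ef\|\lesssim\sqrt r$, we have $\int\Phi\,d\nu=Mz+O(\sqrt{rL})$. This bounds $z$. Similarly,
$$\int\bar e\cdot\bar\nabla\Phi\,d\nu=Mg+\Big\langle f_*-f,\ (\bar e\cdot x)\int\operatorname{sign}(u\cdot x)\,d\nu\Big\rangle .$$
It remains to show that the last function has norm $O(\sqrt r)$. Let $s=u\cdot v$. Differentiating the arcsine formula with respect to the input covariance gives
$$\mathbb E\big[(\bar e\cdot x)^2\operatorname{sign}(u\cdot x)\operatorname{sign}(v\cdot x)\big]=\gamma\Big(\arcsin s+\frac{2y_uy_v-s(y_u^2+y_v^2)}{\sqrt{1-s^2}}\Big).$$
The left side is bounded by one, so it equals $\gamma(s+2y_uy_v-s(y_u^2+y_v^2))+O(s^2)$ for all $s$. Its double integral is $O(m_1^2+|m_1|\alpha+\|\Sigma\|_F^2)=O(r)$. This proves (19).

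### D.2 A one-sided curvature bound

**Lemma D.1.** *If $\theta_u\le\frac1{10}$, then*
$$\Phi(e(u))\le\bar\nabla\Phi(u)\cdot e(u)+C\theta_u^2\big(\omega+|z|+(\bar e\cdot\delta_u)^2\sqrt L\big).$$

*Proof.* Let $\phi$ be the restriction of $\Phi$ to the unit-speed geodesic from $u$ to $e(u)$, of length $l\asymp\theta_u$. Then
$$\Phi(e(u))-\bar\nabla\Phi(u)\cdot e(u)=\int_0^l\sin(l-a)(\phi''+\phi)(a)\,da .$$
At an interior point $u'$ with tangent $\zeta$, the kernel formula gives $\phi''+\phi=-\gamma\int J\,d(\nu-\nu^*)$. Here
$$J(v)=|P_{u'}^\perp v|+\frac{(\zeta\cdot v)^2}{|P_{u'}^\perp v|}=\gamma^{-1/2}\,\mathbb E\big[|P_{u'}^\perp v\cdot x|(\zeta\cdot x)^2\big].$$
So $J$ is even, convex, 1-homogeneous and Lipschitz. Write $J=J_0+J_1$ with
$$J_0(v)=|v|+\frac{(\zeta\cdot v)^2-\frac12(u'\cdot v)^2}{|v|}.$$
By (17), $\int J_0\,d(\nu-\nu^*)\ge-C(|z|+\omega+y_{u'}^2\sqrt L)$.

For $e(v)=\pm e_j$, we claim that
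$$J_1(v)\ge\nabla J_1(e(v))\cdot v-C\big(u_j'^2\theta_v^2+(u'\cdot\delta_v)^2\big).$$
The segment from $e(v)$ to $v$ stays at distance at least $1/\sqrt2$ from the origin. There $J_1$ is convex minus smooth, so its Taylor remainder is at least $-C\theta_v^2$. This suffices if $|u_j'|\ge\frac1{10}$ or $|u'\cdot\delta_v|\ge\frac1{10}$. Otherwise, on the segment, $J_1(v)$ is $(u'\cdot v)^2$ times a function with bounded derivatives, and Taylor's theorem gives the claim.

Also $|\nabla J_1(e_j)|\lesssim u_j'^2+\zeta_j^2$. For $|u_j'|\ge\frac1{10}$ this is the Lipschitz bound. Otherwise it holds because $J_1$ vanishes to fourth order in $(u'\cdot v,\zeta\cdot v)$. Integrating the claim and using (15)–(17) gives
$$\int J_1\,d(\nu-\nu^*)\ge\sum_j\nabla J_1(e_j)\cdot(\beta_j-e_j)-C(\omega+y_{u'}^2\sqrt L)\ge-C'(\omega+y_{u'}^2\sqrt L).$$
Finally, $y_{u'}^2\lesssim1/r+(\bar e\cdot\delta_u)^2$. ∎

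### D.3 The two inequalities

Let $S^\pm$ be the set of directions within $\tau$ of some $\pm e_i$, and write $\nu(S^\pm)=ra^\pm$. Integrate Lemma D.1 over $S^\pm$, using $\bar\nabla\Phi(u)\cdot e(u)=\Phi(u)+O(\theta_u|\bar\nabla\Phi|)$. By (15), (18) and (19),
$$\int_{S^\pm}\Phi\,d\nu\ge a^\pm\sum_{i\le r}\Phi(\pm e_i)-C\sqrt\tau L-C\mathcal R. \tag{20}$$
The constant does not depend on $\tau$. Fix $\tau$ so that $C\sqrt\tau\le\frac1{10}$, and then take $\varepsilon_1$ small. We also have the identities
$$\sum_i\Phi(e_i)=2L+\int\Phi\,d\nu,\qquad\sum_i\Phi(-e_i)=\sum_i\Phi(e_i)-2\sqrt r\,g.$$

**Part (i).** By (15), the mass outside $S^+\cup S^-$ is $O(r\omega)$, so $a^++a^-=1+O(\omega)$. By Cauchy–Schwarz,
$$\int_{S^+\cup S^-}\Phi\,d\nu-(a^++a^-)\int\Phi\,d\nu=O(\mathcal R).$$
Adding the two cases of (20) gives $L\lesssim a^-\sqrt r|g|+\mathcal R$. For $\eta=1$ we have $a^-\lesssim b\lesssim\sqrt L$. So (19) yields
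$$L\lesssim\eta b\sqrt L+\mathcal R .$$
If $L\ge C_1\eta b^2$ with $C_1$ large, then $L\lesssim\mathcal R$. This is (i).

**Part (ii).** Let $W=M-B$. We have $|1-\chi-\mathbf 1_{S^+}|\lesssim\theta^2$ and $|\nabla_S\chi|\lesssim\theta$. Hence $a^+=W/M+O(\omega)\ge\frac15$, and (1) gives $\dot W=4\int_{S^+}\Phi\,d\nu+O(\mathcal R)$. Also $\dot M=4\int\Phi\,d\nu$ and $\omega|\dot M|\lesssim\mathcal R$. The plus case of (20) now gives
$$-M\dot b=\dot W-\frac WM\dot M\ge L-C\mathcal R\ge\frac L2-C'D\sqrt{r/L}.$$
Divide by $M\asymp r$ and use $\dot\omega=-D/(2\sqrt{rL})$. ∎

## E Coupling: proof of Lemma 6.1

Let $\phi_w(x)=|w|\sigma(w\cdot x)$, and let $f^\infty$ be the infinite-width output. By (3) and (4), the infinite-width velocity has Lipschitz constant $\Lambda_t\lesssim1+|z|+|g|+\|\Sigma\|_{\rm op}$. Lemma 5.1 gives $\int_0^T\Lambda_t\,dt\lesssim T$.

Let $\check w_k$ follow this velocity from $w_k(0)$, and use checks for the network formed by these neurons. Then $|\check w_k(t)|\le e^{CT}|w_k(0)|$. Each initialization consists of at least $m/2$ independent blocks with Gaussian marginals. By Markov's inequality, with probability at least $1-e^{-T}$:

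- $\sup_{t\le T}\check M_t\le e^{CT}$;
- $\int_0^T\|\check f-f^\infty\|^2dt\le e^{CT}/m$;
- the squared sampling errors of $\check f_T,\check M_T,\check B_T$ are at most $e^{CT}/m$.

Let $\Delta^2$ be the average of $|w_k-\check w_k|^2$. The values $\sigma'(w\cdot x)$ and $\sigma'(\check w\cdot x)$ differ only on a wedge of angle $O(|w-\check w|/|\check w|)$. Therefore
$$\|\phi_{\check w}-\phi_w-(\check w-w)\cdot\nabla\phi_w\|\lesssim|\check w|^{1/2}|w-\check w|^{3/2}+|w-\check w|^2 .$$
So the average of $(w_k-\check w_k)\cdot\nabla\phi_{w_k}$ equals $f-\check f+\mathcal T$, where $\|\mathcal T\|\lesssim\check M^{1/4}\Delta^{3/2}+\Delta^2$. Consequently
$$\frac12\frac d{dt}\Delta^2\le\Lambda_t\Delta^2+\langle f^\infty-f,\ f-\check f+\mathcal T\rangle\le\Lambda_t\Delta^2+\tfrac14\|f^\infty-\check f+\mathcal T\|^2 .$$

While $\Delta\le e^{-C'T}$, with $C'$ large, we have $\|\mathcal T\|\le\Delta$. Grönwall's inequality then gives $\Delta^2\le e^{C''T}/m$. For $\log m$ at least a large multiple of $T$, the condition therefore persists up to $T$. Finally,
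$$\|f-\check f\|+|M-\check M|+|B-\check B|\lesssim\check M^{1/2}\Delta+\Delta^2 .$$
Together with the sampling bounds, this proves the lemma. ∎
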